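# Stable Power Flow Solutions in Direct Current Networks with ZIP Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a direct current (DC) network hosts both ZIP loads and constant-power generators, its power flow (PF) equations lose the convexity on which existing uniqueness theorems rest. This work shows that uniqueness is then governed by a universal constant $R_*=6.043\ldots$, given in closed form. If the ratio of the voltage limits is at most $R_*$, a stable solution within the limits is the only stable one there, and it dominates all other solutions there. This holds for every topology, conductance, load and generation level. For every larger ratio, some line feeder has two stable solutions within the limits. For ratios up to $\sqrt3$, a change of variables turns the PF task into a convex program. Finally, with no restriction on the ratio, a power series-based solver approximates the greatest solution or certifies infeasibility. Its running time is quasi-polynomial in the input length and the number of digits requested.

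## I. Introduction

DC feeders and microgrids combine converter-interfaced generators with loads having constant-impedance, constant-current and constant-power (ZIP) parts. Their PF equations can have many solutions. An operator needs to know whether a computed stable solution is the right one, and whether the failure of a solver means that no solution exists.

Taheri and Kekatos [1] analyzed three solvers for this model: a monotone mapping, the Z-bus method, and descent on an energy function. Each guarantee restricts the loads or the generation. Yet in their 10,000 random trials, the three solvers either returned the same solution or all failed.

Later work explains part of this behavior. Matveev et al. [2] proved that a solvable network generically has a greatest solution, which is stable. They asked whether other stable solutions exist (their question Q6), and excluded them when all constant powers have the same sign. Jeeninga, De Persis and van der Schaft [3] proved uniqueness for powers of both signs, without constant-current loads. The convex formulations in [4], [5] also omit such loads. These restrictions reflect a real obstacle. A generator makes the balance equation nonconvex in voltages, and a constant-current load makes it nonconvex in squared voltages. In AC feeders with reverse flows, multiple stable solutions have been observed [6].

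The same obstacle affects algorithms. The test in [2] integrates a differential equation, with no bound on the work required. Bounds for Newton's method on monotone polynomial systems need nonnegative coefficients [7]. Computing the greatest fixed point of a general monotone map is NP-hard [8, Prop. 2.1]. *Some* fixed point can be found in quasi-polynomial time [9], but for a PF map clipped to the voltage limits, that point may be a collapsed state even when a solution exists.

This work treats the full model of [1] and makes three contributions.

*c1)* Section III determines exactly which voltage limits force uniqueness of the stable solution in all networks. Limits as wide as $\pm71\%$ qualify.

*c2)* Section IV gives an exact convex reformulation for limits as wide as $\pm26\%$.

*c3)* Section V gives a quasi-polynomial solver with no condition on the loading or the voltage range.

Regarding notation, products, quotients, powers, moduli and inequalities of vectors are entry-wise. Moduli and the order $\le$ are also entry-wise for matrices, while $\succ0$ denotes positive definiteness. Symbols $\mathbf 1$ and $\mathbf e_n$ denote the all-ones and canonical vectors, and $\operatorname{dg}(x)$ is the diagonal matrix built from $x$.

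## II. DC Power System Modeling

Consider a connected network with a nonempty set $\mathcal V$ of constant-voltage buses and a set $\mathcal P$ of $P$ other buses. Line $(n,m)$ has conductance $g_{nm}>0$, and $g_{nm}=0$ where there is no line. Bus $n\in\mathcal P$ hosts a conductance $g_n^o\ge0$, a current load $i_n^o\ge0$, and a power demand $p_n$, which is negative for net generation. Its current mismatch is

$$F_n(v):=\sum_m g_{nm}(v_n-v_m)+g_n^ov_n+i_n^o+\frac{p_n}{v_n}.\tag{1}$$

In vector form, $F(v)=Gv-k+p/v$ with $G\succ0$. The Jacobian is

$$J(v)=G-\operatorname{dg}(p/v^2).$$

**Definition 1.** A vector $v>0$ is a *solution* if $F(v)=0$, and a *subsolution* if $F(v)\le0$. A solution is *stable* if $J(v)\succ0$.

This is the long-term voltage stability of [2], [3]. Given limits $0<\underline v<\bar v$, let

$$\mathcal U:=\{v:\ \underline v\mathbf 1\le v\le\bar v\mathbf 1\}.$$

In Sections III and IV, the fixed voltages are assumed to lie in $[\underline v,\bar v]$ too. As in [1], the *high-voltage solution in $\mathcal U$* is a solution in $\mathcal U$ that dominates all others there.

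Two standard facts about a matrix $B$ with nonpositive off-diagonal entries will be used [10].

*(M1)* If $B\succ0$, or $Bx>0$ for some $x>0$, then $B^{-1}\ge0$.

*(M2)* Let $B$ be symmetric and irreducible. Its least eigenvalue is simple, has a positive eigenvector, and is strictly below that of every proper principal submatrix. If $Bx\ge0$ for some $x>0$, then $B\succeq0$. If also $Bx\ne0$, then $B\succ0$. If $B\succ0$, then $B^{-1}>0$.

The next lemma is essentially from [2]. Appendix A includes a short proof.

**Lemma 1.**

(a) The entry-wise maximum of two subsolutions is a subsolution.

(b) If $F>0$ along a continuous path starting strictly above a subsolution, the path stays strictly above it.

(c) Let $\omega:=G^{-1}\mathbf 1$ and $v^0:=(1+\|k\|_\infty+\|p/\omega\|_\infty)\,\omega$. Then $F(v^0)>0$, and $v^0$ lies strictly above all subsolutions. If a subsolution exists, there is a greatest one, $v_{\max}(p)$, and it is a solution.

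## III. Uniqueness Threshold

For $0\le s<4/3$, define

$$I(s):=\int_0^s\frac{5t\,dt}{(1+t^2)(4-3t)(2-t)}.$$

With $s_*:=\sqrt{3/2}$, partial fractions give

$$R_*:=e^{I(s_*)}=\frac{(1-s_*/2)\,(5/2)^{1/10}}{(1-3s_*/4)^{6/5}}\;e^{-\frac25\arctan s_*}=6.043\ldots\tag{2}$$

The main result is proved in Appendix A.

**Theorem 1.**

(i) Let $\bar v/\underline v\le R_*$. In every network, a stable solution in $\mathcal U$ dominates every subsolution in $\mathcal U$. It is therefore the high-voltage solution in $\mathcal U$ and the only stable solution there.

(ii) Let $\bar v/\underline v>R_*$. Some line feeder with one constant-voltage bus and one constant-current load has two stable solutions in $\mathcal U$.

Attaching $j$ copies of this feeder to one source gives $2^j$ stable solutions. The largest possible count thus jumps at $R_*$ from one to exponentially many.

The proof of (i) uses the lower limit only at buses with $i_n^o>0$. When there are no such buses, $\bar v$ is arbitrary, and the uniqueness of the stable solution in [3] is recovered.

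The proof follows the classical strategy of determining which way a solution branch turns at a singular point [11]. That direction is usually obtained from convexity. Here it comes from the following inequality, whose terms may have either sign.

**Lemma 2.** Let $\mathcal P$ induce a connected subgraph. Let $v$ be a solution with $J(v)h=0$ for some $h>0$. Suppose all bus voltages, including the fixed ones, are at most $\bar v$, and $v_n\ge\bar v/R_*$ whenever $i_n^o>0$. Then

$$T:=\sum_{n\in\mathcal P}p_n\,(h_n/v_n)^3>0.$$

Theorem 1 also explains why the solvers of [1] agree. With $c_n:=G_{nn}$ and a step size $\gamma>0$, their updates are

$$v^2\leftarrow v^2-vF/c,\qquad v\leftarrow v-G^{-1}F,\qquad \log v^2\leftarrow\log v^2-\gamma\, vF.$$

At a solution, each has a Jacobian similar to $\mathrm{Id}-MJ$ for some $M\succ0$. A spectral radius below one forces $J\succ0$, which gives the following.

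**Corollary 1.** If $\bar v/\underline v\le R_*$, every linearly attracting fixed point in $\mathcal U$ of any of the three solvers is the high-voltage solution in $\mathcal U$.

## IV. Convex Reformulation

For practical limits, convexity can be restored by exponentiating the squared voltages:

$$w_n:=\exp\!\big(v_n^2/(2\underline v^2)\big),\qquad f_n(w):=w_nv_nF_n(v).$$

The set $\mathcal U$ becomes a box $\mathcal W$. The next result is proved in Appendix B.

**Theorem 2.** If $\bar v/\underline v\le\sqrt3$, every $f_n$ is convex on $\mathcal W$. The convex program

$$\max_{w\in\mathcal W}\ \mathbf 1^\top w\quad\text{subject to}\quad f(w)\le0\tag{3}$$

has a unique optimizer whenever it is feasible. A stable solution exists in $\mathcal U$ if and only if (3) is feasible and its optimizer corresponds to a stable solution.

The functions in (3) and their gradients are explicit. The ellipsoid method [12] therefore solves it, to tolerance $\epsilon$ in objective and constraints, in time polynomial in the input length and $\log(1/\epsilon)$.

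## V. Power Series-Based Solver

Beyond $R_*$, local stability no longer identifies the high-voltage solution. A solver must descend from above without stepping over any solution. The following one treats each connected component of $\mathcal P$ separately and needs no upper limit. Its parameters $\mu_-$, $\mu_+$ and $D$ are specified in Appendix C.

Start from $v=v^0$ and repeat these steps.

1. If $v\not\ge\underline v\mathbf 1$, report infeasibility. Otherwise, if $vF(v)\le\epsilon\mathbf 1$, return $v$.

2. For each power of two $\mu\in[\mu_-,\mu_+]$ with $J(v)+\mu\,\mathrm{Id}$ invertible, expand the solution $z(\tau)=v+\sum_{j\ge1}c_j\tau^j$ of
$$F(z)+\mu(z-v)=(1-\tau)F(v).\tag{4}$$
Put $u:=-c_1$. Call $\mu$ *admissible* if
$$0<u\le v/8\quad\text{and}\quad |c_j|\le4^{1-j}u\ \text{ for }2\le j\le D.\tag{5}$$

3. Take the least admissible $\mu$. Replace $v$ by $v+\sum_{j\le D}c_j$, rounded up to multiples of $2^{-D}$.

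Each update is an implicit Euler step, as in pseudo-transient continuation [13], evaluated by a power series, as in holomorphic embedding [14]. The following guarantee is proved in Appendix C.

**Theorem 3.** Let the network data, $\underline v>0$ and $\epsilon>0$ be rational, with total bit length $L$. The solver stops after $L^{O(\log(P+1))}$ bit operations. If it reports infeasibility, no solution satisfies $v\ge\underline v\mathbf 1$. Otherwise it returns $\hat v\ge\underline v\mathbf 1$ with $0<\hat vF(\hat v)\le\epsilon\mathbf 1$. In that case $v_{\max}(p-\epsilon\mathbf 1)$ exists, and

$$v_{\max}(p)\le\hat v\le v_{\max}(p-\epsilon\mathbf 1),$$

where the first inequality applies whenever a solution exists.

Thus feasibility is decided correctly unless lowering every demand by $\epsilon$ changes the answer. No bound on the conditioning of $J$ is assumed.

## VI. Conclusions

Within any practical voltage limits, a DC network with ZIP loads and constant-power generators has at most one stable solution, and a convex program finds it. Multistability within the limits first becomes possible when their ratio exceeds $R_*$. The greatest solution can be approximated in quasi-polynomial time even then. Theorem 3 is a complexity bound with unoptimized constants, and its solver has not been tested numerically. Whether polynomial time is possible without voltage limits remains open.

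## Appendix A

*Proof of Lemma 1.* If $w\le v$ and $w_n=v_n$, then $F_n(v)\le F_n(w)$. This gives (a), and it gives (b) when applied at a first contact.

For (c), $F(\alpha v^0)>0$ for all $\alpha\ge1$, so (b) places $v^0$ above every subsolution. By (a), the supremum of all subsolutions is a limit of subsolutions, and hence is one. If one of its inequalities were strict, raising that entry would give a larger subsolution. ∎

*Proof of Lemma 2.* Choose units with $\bar v=1$. For a scalar $v\in(0,1]$, define $s=s(v)\in[0,4/3)$ by $I(s)=\log(1/v)$, and set

$$\lambda(v):=\frac{3-2s^2}{2(1+s^2)}.$$

Then $\lambda>-1/10$, and $\lambda\ge0$ exactly when $v\ge1/R_*$. The function $\lambda$ is continuously differentiable on $(0,1]$, with

$$v\lambda'=\frac{(4-3s)(2-s)}{1+s^2}.\tag{6}$$

Introduce the multipliers

$$X(v,h):=\lambda h^3/v^2,\qquad Y(v,h):=(1+\lambda)h^2/v.$$

Extend $h$ by zero on $\mathcal V$. Multiply $F_n(v)=0$ by $X_n:=X(v_n,h_n)$, multiply $(Jh)_n=0$ by $Y_n:=Y(v_n,h_n)$, and add over $n$. The terms containing $p_n$ sum to $-T$, so

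$$T=\sum_{\text{lines}}g_{nm}Q_{nm}+\sum_{n\in\mathcal P}\left[g_n^o\,\frac{(1+2\lambda(v_n))h_n^3}{v_n}+i_n^o\,\frac{\lambda(v_n)h_n^3}{v_n^2}\right],\tag{7}$$

where

$$Q_{nm}:=(v_n-v_m)(X_n-X_m)+(h_n-h_m)(Y_n-Y_m).$$

Let $(v(t),h(t))$, $0\le t\le1$, interpolate linearly between the ends of a line. Then $Q_{nm}=\int_0^1(\dot v\dot X+\dot h\dot Y)\,dt$. With $\xi:=h\dot v/v$, the integrand is

$$\frac hv\left[(v\lambda'-2\lambda)\xi^2+(v\lambda'+2\lambda-1)\xi\dot h+2(1+\lambda)\dot h^2\right].$$

By (6), the three coefficients are $5(1-s)^2$, $10(1-s)$ and $5$, each divided by $1+s^2$. Therefore

$$Q_{nm}=\int_0^1\frac{5h}{v(1+s^2)}\left(\dot h+(1-s)\frac{h\dot v}{v}\right)^2dt\ \ge\ 0.\tag{8}$$

Under the hypotheses, every term of (7) is nonnegative. Some line joins $\mathcal P$ to $\mathcal V$. On it, $\dot h\ne0$ and $h$ vanishes at one end, so (8) is strictly positive. ∎

Identities (7) and (8) do not use the lower voltage bound.

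*Proof of Theorem 1(i).* Suppose the claim fails. By Lemma 1(a), some network has a stable solution $v$ and a subsolution $w\ge v$, $w\ne v$, both in $\mathcal U$. Choose such a network with $P$ minimal.

Moving a bus to $\mathcal V$ at its present voltage preserves stability, since it replaces $J$ by a principal submatrix. Minimality thus implies that $w>v$ and that $\mathcal P$ induces a connected subgraph.

Replace $p$ by $p-t\mathbf 1$, and continue $v$ to a solution $z(t)$ with Jacobian $J_t$. Let $[0,t^*)$ be the maximal interval on which $J_t\succ0$ and $z<w$. On it,

$$\dot z=J_t^{-1}(1/z)>0.$$

Since $zF(z)=t\mathbf 1$ is bounded on $[v,w]$, the time $t^*$ is finite. The limit $z^*$ is a solution for $p-t^*\mathbf 1$, with $J_{t^*}\succeq0$. Also $z^*\ne w$, because $F(z^*)>0\ge F(w)$.

If $z_n^*=w_n$ for some $n$, move that bus to $\mathcal V$. By (M2), $z^*$ becomes stable, while $w$ remains a subsolution. This contradicts minimality. Hence $z^*<w$, and maximality of $t^*$ forces $J_{t^*}$ to be singular.

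Let $\sigma(t)$ be the least eigenvalue of $J_t$, with positive unit eigenvector $h(t)$. Then

$$\dot\sigma=\sum_nh_n^2\left[\frac1{z_n^2}+\frac{2(p_n-t)\dot z_n}{z_n^3}\right].$$

As $t\uparrow t^*$, the other eigenvalues stay away from zero, so $\sigma\dot z\to(h^\top(1/z^*))\,h$ with $h=h(t^*)$. Lemma 2, applied at $t^*$, gives

$$\sigma\dot\sigma\to2\,\big(h^\top(1/z^*)\big)\,T>0.$$

Thus $\sigma$ is positive and increasing just before $t^*$. This contradicts $\sigma\to0$. ∎

*Proof of Theorem 1(ii).* Let $R:=\bar v/\underline v$. Since $2<R_*<R$, one can choose $\gamma>0$ and then $r\in(R_*,7)$ such that

$$r^2+2r\gamma<\min\{R^2,\ (1+\gamma)R_*^2\}.\tag{9}$$

Choose units with $\underline v=1/r$, and keep the functions $s$ and $\lambda$ on $(0,1]$.

*Step 1: a singular solution with $T<0$.* Define $H$ on $[1/r,1]$ by $H(1/r)=1$ and $vH'/H=s(v)-1$. The square in (8) vanishes along the graph of $H$. Since $s-1<1/3$, we have $H\le7^{1/3}<2$.

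Fix $\nu\in(1/2,1)$ and a large integer $M$, and put $a:=\log(r\nu)/(M-1)$. On the path $0,1,\dots,M+1$ with $\mathcal V=\{0\}$, set

$$v_n=e^{(n-1)a}/r,\quad h_n=H(v_n)\qquad(1\le n\le M),$$

$$v_0=v_1,\quad h_0=0,\quad v_{M+1}=\frac{v_M}{1+a},\quad h_{M+1}=\frac{h_M}{1-a}.$$

For large $M$, all $v_n$ lie in $[1/r,1]$ and all $h_n\le2$.

Let $\kappa_{nm}:=v_m/v_n+h_m/h_n-2$. For $1\le n<M$, both $\kappa_{n,n+1}$ and $-\kappa_{n+1,n}$ equal $s(v_n)a+O(a^2)$. Implied constants depend only on $r$ and $\nu$, and $s(v_n)\ge s(\nu)>0$. Together with $x+1/x\ge2$, this gives

$$0<-\kappa_{n+1,n}\le\kappa_{n,n+1}.$$

Moreover, $\kappa_{10}=-1$, $\kappa_{M,M+1}=2a^2/(1-a^2)$ and $\kappa_{M+1,M}=0$.

Define conductances by $g_{01}=a$, $g_{12}=1/\kappa_{12}$ and

$$g_{n,n+1}\kappa_{n,n+1}=-g_{n-1,n}\kappa_{n,n-1}\qquad(2\le n\le M).$$

By induction, $0<g_{n,n+1}\kappa_{n,n+1}\le1$. Hence $g_{n,n+1}=O(1/a)$ for $n<M$, and $g_{M,M+1}\le1/(2a^2)$. Choose the loads

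$$g_n^o=0,\qquad p_n=v_n^2\,(Gh)_n/h_n,\qquad i_n^o=v_n\sum_mg_{nm}\kappa_{nm}.$$

Substitution shows that $F(v)=0$ and $J(v)h=0$. The only nonzero current load is $i_1^o=(1-a)/r$.

Now evaluate (7) as $M\to\infty$. The source line contributes $O(a)$. Each of the next $M-1$ lines is a chord of the graph of $H$, so (8) gives $Q=O(a^4)$, and these lines together contribute $O(a^2)$. On the last line,

$$Q=\frac{5h_M^3\,s(\nu)^2}{\nu(1+s(\nu)^2)}\,a^2+O(a^3).$$

Therefore

$$\limsup_{M\to\infty}T\le r\lambda(1/r)+40\,s(\nu)^2.$$

Since $r>R_*$, we have $\lambda(1/r)<0$. Taking $\nu$ close to one and then $M$ large makes $T<0$.

*Step 2: a branch within the limits.* Let $S:=\{2,\dots,M+1\}$, and let $J_S$ denote the rows of $J$ indexed by $S$. For $n\in S$ there is no current load, so $z_nF_n(z)$ is convex in the squared voltages. Any positive $z,z'$ with $F_S(z)=F_S(z')=0$ therefore satisfy

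$$J_S(z)\,\frac{z'^2-z^2}{z}\le0.\tag{10}$$

By (M2), $J_{SS}(v)\succ0$. The equations $F_S=0$ define an analytic branch $z(x)$ through $v$, parametrized by $z_1=x\ge v_1$. It has $\dot z>0$ as long as $J_{SS}\succ0$.

Apply (10) with base point $v$, and put $e:=(z^2-v^2)/v$. The vector $e-e_1h$ has first entry zero and satisfies $J_S(v)(e-e_1h)\le0$. By (M1), $e\le e_1h$, and so

$$z_n^2\le1+2r(x^2-v_1^2).\tag{11}$$

For $x>v_1$, applying (10) with base point $z$ shows that $J_{SS}(z)$ maps a positive vector to a nonzero nonnegative vector. Thus $J_{SS}(z)\succ0$, also at any limit point of the branch. The branch therefore exists for all $x\ge v_1$.

Put $x_1:=v_1\sqrt{1+\gamma}$. By (9) and (11), $z(x)\in\mathcal U$ on $[v_1,x_1]$, and $z(x_1)\le R_*x_1\mathbf 1$.

*Step 3: two stable solutions.* Let $\Pi(x):=xF_1(z(x))$. Adding $\alpha\ge0$ to $i_1^o$ and $\beta\in\mathbb R$ to $p_1$ leaves the branch unchanged. It replaces $\Pi$ by $\tilde\Pi:=\Pi+\alpha x+\beta$.

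Differentiate $F(z(x))=(\tilde\Pi(x)/x)\,\mathbf e_1$ for the modified network. At a zero of $\tilde\Pi$, we get $J\dot z=(\tilde\Pi'/x)\mathbf e_1$. By (M2), this solution is stable if $\tilde\Pi'>0$. At a double zero, $\dot z$ is a null vector. Differentiating again and multiplying by $\dot z^\top$ then gives $\Pi''=2xT$, with $h=\dot z$.

Step 1 thus yields $\Pi'(v_1)=0$ and $\Pi''(v_1)<0$. Suppose $\Pi'$ were nonincreasing on $[v_1,x_1]$. Then $\alpha=-\Pi'(x_1)\ge0$ and a suitable $\beta$ would make $x_1$ a double zero. Lemma 2, with upper bound $R_*x_1$, would give $\Pi''(x_1)>0$, a contradiction.

So the analytic function $\Pi'$ has a strict local minimum at some $x^\circ\in(v_1,x_1)$, with a negative value. For $\alpha=-\Pi'(x^\circ)$, the function $\Pi+\alpha x$ is strictly increasing near $x^\circ$. Lower $\alpha$ slightly, and choose $\beta$ so that $\tilde\Pi(x^\circ)=0$. Then $\tilde\Pi$ crosses zero downward at $x^\circ$, and upward on each side of it. After an arbitrarily small change of $\beta$, all its zeros in $[v_1,x_1]$ are simple. The two upward crossings are stable solutions in $\mathcal U$. ∎

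## Appendix B

*Proof of Theorem 2.* Choose units with $\underline v=1$. For a scalar voltage, put $b:=vw=dw/dv$. Then $db/dw=\theta:=v+1/v$, which increases for $v\ge1$. We have

$$f_n=\sum_mg_{nm}\,b_n(v_n-v_m)+2g_n^o\,w_n\log w_n+i_n^ob_n+p_nw_n.$$

The last term is linear, and the two before it are convex. For a line term $\varphi(w_1,w_2)=b_1(v_1-v_2)$, the second derivatives are

$$\varphi_{11}=\frac{2v_1-v_2+v_2/v_1^2}{b_1},\qquad\varphi_{12}=-\frac{\theta_1}{b_2},\qquad\varphi_{22}=\frac{b_1\theta_2}{b_2^2}>0.$$

Consequently,

$$\varphi_{11}\varphi_{22}-\varphi_{12}^2=\frac{(v_1-v_2)^2}{b_2^2}\left(\frac2{v_1v_2}+\frac1{v_1^2}-1\right).$$

This is nonnegative for $v_1,v_2\le\sqrt3$. So $\varphi$ is convex, including when $v_2$ is a fixed voltage.

The feasible points of (3) are the subsolutions in $\mathcal U$. They form a compact set closed under maxima. If it is nonempty, its greatest element is the unique optimizer. By Theorem 1(i), any stable solution in $\mathcal U$ equals that element. ∎

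## Appendix C

A long run of the solver produces a long ordered sequence of solutions of one system. We show that such a sequence contains a stretch on which the solution map is analytic and almost linear. On that stretch the solver must halve $\mu$.

Two standard inequalities are needed. By Markov's inequality, a polynomial of degree at most $\ell$, bounded by $m$ on an interval of length $\Delta$, has derivative bounded by $2\ell^2m/\Delta$ there. Next, for a matrix $B$ of order at most $d$ as in (M1), the inverse $W$ satisfies the path product bound [15]

$$W^2\le d\,\big(\max_jW_{jj}\big)\,W.\tag{12}$$

Indeed, $y=W\mathbf e_l-(W_{jl}/W_{jj})W\mathbf e_j$ has $y_j=0$ and $(By)_i\ge0$ for $i\ne j$. Hence $y\ge0$, that is, $W_{ij}W_{jl}\le W_{jj}W_{il}$. Summing over $j$ gives (12).

### Zeros of slowly varying polynomials

**Lemma 3.** Let $\ell,\kappa,\Lambda\ge1$. Let $0\le y_0<\dots<y_M\le1$ have gaps $\Delta_t:=y_{t+1}-y_t\ge2^{-\Lambda}$. Let $q_0,\dots,q_M$ be nonzero real polynomials of degree at most $\ell$, with

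$$|q_{t+1}(y)-q_t(y)|\le\frac1{100}\int_{y_t}^{y_{t+1}}|q_t|\qquad\text{for complex }|y|\le9\ell^2.$$

Then $q_t$ has a complex zero within distance $\kappa\Delta_t$ of $y_t$ for only $O(\kappa\ell^3\Lambda)$ indices $t<M$.

*Proof.* Interpolate $q_t$ linearly in $t$. For integers $j<t$, let $m_{jt}:=\max_{[y_j,y_t]}|q_j|$. Let $e$ be the maximum of $|q_{t'}-q_j|$ over the disc and over $t'\in[j,t]$. Summing the hypothesis gives $e\le(m_{jt}+e)/100$, so

$$|q_{t'}-q_j|\le m_{jt}/99.\tag{13}$$

First we enclose the relevant zeros. Let $y^*$ attain $m_{0M}$, and put $q^*(x):=\prod_\zeta(1-x/|\zeta-y^*|)$ over the zeros of $q_0$. Markov's inequality on $[0,8\ell^2]$ gives some $x\in[2,8\ell^2]$ with $|q^*(x)|\ge1/2$. On the circle $|y-y^*|=x$, we have $|q_0|\ge m_{0M}|q^*(x)|$. By (13), no $q_t$ vanishes on this circle. The zeros inside it thus form at most $\ell$ continuous paths $\zeta(t)$.

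Next, suppose one path has $|\zeta(j)-y_j|\le\rho$ and $|\zeta(t)-y_t|\le\rho$. We claim that $y_t-y_j<100\ell^2\rho$. Otherwise, put $m:=m_{jt}$. By (13), $|q_j|\le m/99$ along the path. By Taylor's formula and Markov's inequality, $q_j$ differs from its central value by at most $(e^{1/50}-1)m$ on each of the two discs of radius $\rho$. Hence some path joins $y_j$ to $y_t$ within $\{|q_j|<m/2\}$. Together with its mirror image, it winds an odd number of times around the real point between them where $|q_j|=m$. This contradicts the maximum principle.

Finally, group the indices by dyadic gap size $\Delta\le\Delta_t<2\Delta$, and put $\rho=2\kappa\Delta$. A group with $\rho\ge1$ has at most $2\kappa$ members. In any other group, the zeros in question lie inside the circle, and each path accounts for $O(\kappa\ell^2)$ members. ∎

### Elimination along a chain

Fix $A\ge2$. A *chain* is a finite sequence in $\mathbb R^d$ along which each coordinate grows by at least $1/A$ per step and by at most $A$ in total. For a chain $C$ with endpoints $a<b$, define

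$$\Omega_K(C):=\{z\in\mathbb C^d:\ |z-a|\le K(b-a)\}.$$

For $K\ge1$, passing to a subchain shrinks this set.

A function $\varphi$ is *$\eta$-flat* on a set if $|\varphi-\gamma|\le\eta\gamma$ there, for some constant $\gamma\ge0$. Sums preserve $\eta$-flatness. The product of an $\eta$-flat and an $\eta'$-flat function is $(\eta+\eta'+\eta\eta')$-flat.

Split the coordinates into a set $U$ of unknowns and a set of inputs. A system $\Phi=(\Phi_i)_{i\in U}$ is *$A$-regular* on $C$ if it is holomorphic near $\Omega_2(C)$, is real at real points, vanishes on $C$, and satisfies the following on $\Omega_2(C)$:

- $-\partial_j\Phi_i$ is $\frac12$-flat for $j\ne i$.
- All first partial derivatives have modulus at most $A$.
- For each $i$, some input $j$ has $\operatorname{Re}(-\partial_j\Phi_i)\ge1/A$.

The next lemma eliminates a fixed fraction of the unknowns. Its choice of a diagonally dominant subset is borrowed from linear Laplacian solvers [16].

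**Lemma 4.** Let $\Phi$ be $A$-regular on $C$, and let $0<\eta\le1/10$. For some $B=\operatorname{poly}(d,\log A,1/\eta)$, if $|C|\ge2B$, there exist:

- a subchain $C'$ with $|C'|\ge|C|/B$;
- a set $S\subseteq U$ with $|S|\ge|U|/8$;
- a holomorphic solution $z_S=\psi(z_{S^c})$ of $\Phi_S=0$, defined near the projection of $\Omega_2(C')$.

The graph of $\psi$ contains $C'$ and lies in $\Omega_2(C)$, and the partial derivatives of $\psi$ are $\eta$-flat. Substituting $\psi$ into the other equations gives a $3dA^3$-regular system on the projection of $C'$.

*Proof.* Set

$$\eta_0:=\frac{\eta}{100d},\qquad \ell:=\left\lceil\log_2\frac{200A^4}{\eta_0}\right\rceil,\qquad K:=\frac{900\ell^2}{\eta_0}.$$

*Step 1: off-diagonal derivatives.* Cut each side of $[a,b]$ into $\lceil2K/\eta_0\rceil$ equal parts. The chain meets at most $d\lceil2K/\eta_0\rceil$ cells. Let $C_1$ be its largest part in one cell, with first point $a'$.

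The polydisc about $a'$ with radii $b-a$ lies in $\Omega_2(C)$. After shrinking it by the factor $\eta_0/2$, it still contains $\Omega_K(C_1)$. By the Schwarz lemma, each $-\partial_j\Phi_i$ with $j\ne i$ is $\eta_0$-flat on $\Omega_K(C_1)$.

*Step 2: diagonal derivatives.* Fix $i$. Call a pair of points of $C_1$ *good* if $\partial_i\Phi_i$ is $\eta_0$-flat on the set $\Omega_4$ of that pair. We claim that any subchain has only polynomially many bad consecutive pairs.

Rescale coordinate $i$ to a variable $y$ that runs from $0$ to $1$ on $C_1$. Write the subchain as $(y_t,w^t)$, where $w$ collects the other coordinates. Let $\gamma_j$ be the flatness constants from Step 1, and put

$$\phi_t:=\partial_y\Phi_i(\cdot,w^t),\qquad \theta_t:=\sum_j\gamma_j(w_j^{t+1}-w_j^t)\ge\frac1{2A^2}.$$

Since $\Phi_i$ vanishes on the chain,

$$\int_{y_t}^{y_{t+1}}\phi_t=\Phi_i(y_{t+1},w^t)-\Phi_i(y_{t+1},w^{t+1})\ge(1-\eta_0)\theta_t.$$

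For $|w-w^t|\le4(w^{t+1}-w^t)$, the difference $\Phi_i(y,w)-\Phi_i(y,w^t)$ is bounded by $4(1+\eta_0)\theta_t$ on $|y|\le K$. Cauchy's estimate gives

$$|\partial_y\Phi_i(y,w)-\phi_t(y)|\le9\theta_t/K\le\eta_0\theta_t/100\qquad(|y|\le K/2).\tag{14}$$

Let $q_t$ be the degree-$\ell$ Taylor polynomial of $\phi_t$ at zero. On $|y|\le K/2$, its error is at most $A^22^{-\ell}\le\eta_0\min_j\theta_j/100$. Thus $\int_{y_t}^{y_{t+1}}q_t\ge\theta_t/2$ and $|q_{t+1}-q_t|\le3\eta_0\theta_t/100$.

Lemma 3 applies with $\kappa=40\ell/\eta_0$ and $\Lambda=2\log_2A$. Outside its exceptional indices, factoring $q_t$ gives

$$|q_t(y)/q_t(y_t)-1|\le\eta_0/5\qquad(|y-y_t|\le4\Delta_t).$$

In particular, $q_t(y_t)\ge\theta_t/3$. With (14) and the truncation bound, this shows that the pair is good, and proves the claim.

Partition $C_1$ greedily, starting a new block whenever the next point forms a bad pair with the first point of the current block. Applied to the first points, the claim shows that there are polynomially many blocks. Take the common refinement over all $i$, and let $C'$ be its largest block. All diagonal derivatives are $\eta_0$-flat on $\Omega_4(C')$.

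*Step 3: elimination.* Rescale coordinates so that $C'$ runs from $0$ to $\mathbf 1$. Let $\bar J$ be the mean of $\Phi'$ over this segment. Then $\bar J\mathbf 1=0$, and $|\Phi'-\bar J|\le3\eta_0|\bar J|$ on $\Omega_4(C')$. Scale the equations so that $\bar J_{ii}=1$.

Select each unknown independently with probability $1/4$. Discard a selected $i$ if the sum of $|\bar J_{ij}|$ over the other selected indices exceeds $1/2$. This has conditional probability at most $1/2$, so some outcome $S$ has $|S|\ge|U|/8$.

The matrix $W:=\bar J_{SS}^{-1}\ge0$ has row sums at most two. Put $N:=-\bar J_{SS^c}$ and $E:=3\eta_0|\bar J_{SS}|$. Then $WN\mathbf 1=\mathbf 1$. Since $|\bar J_{SS}|=2\,\mathrm{Id}-\bar J_{SS}$, inequality (12) gives

$$WEW\le6\eta_0W^2\le(\eta/8)W,\qquad\text{and hence}\qquad WE\mathbf 1\le(\eta/8)\mathbf 1.$$

In the maximum norm, the map $z_S\mapsto z_S-W\Phi_S(z)$ is therefore $\eta/8$-Lipschitz in $z_S$ and $(1+3\eta_0)$-Lipschitz in $z_{S^c}$. For $\|z_{S^c}\|_\infty<3$, it is a contraction of the ball of radius four. Its fixed point $\psi$ is holomorphic and real at real points. By uniqueness, its graph contains $C'$. The Neumann series gives

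$$|\psi'-WN|\le\left(\frac{1+3\eta_0}{1-\eta/8}-1\right)WN\le\eta\,WN.$$

After substitution, the negated off-diagonal derivatives are

$$-\partial_j\Phi_i+\sum_{l\in S}(-\partial_l\Phi_i)\,\partial_j\psi_l.$$

They are $\frac12$-flat, and the added terms have nonnegative real parts. In the original scaling, $|\partial_j\psi_l|\le2A^2$. This proves $3dA^3$-regularity. ∎

**Lemma 5.** Let $\Phi$ be $A$-regular on $C$, and let $0<\eta\le1/10$. For some $B=(d\log A/\eta)^{O(\log d)}$, if $|C|\ge2B$, a subchain $C'$ of at least $|C|/B$ points lies on the graph of a holomorphic map $\Psi$ that solves $\Phi=0$ for all unknowns. This map is defined near the input projection of $\Omega_2(C')$, and its partial derivatives are $\eta$-flat.

*Proof.* Apply Lemma 4 repeatedly with $\eta/(2d)$ in place of $\eta$. No unknown remains after $O(\log d)$ rounds, and there are at most $d$ rounds. The logarithm of the regularity constant stays below $3^{O(\log d)}\log(3dA)$, which is polynomial. Compose the resulting maps. The flatness error is at most $(1+\eta/(2d))^d-1\le\eta$. ∎

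### Proof of Theorem 3

Assume that $\mathcal P$ induces a connected subgraph. Call a positive number *moderate* if the modulus of its logarithm is bounded by a fixed polynomial in $L$.

*A test for admissibility.* Suppose $u=(J(v)+\mu\,\mathrm{Id})^{-1}F(v)$ satisfies $0<u\le v/8$. Put $\|e\|_u:=\max_n|e_n|/u_n$. Suppose that (4), with $z=v+e$, follows from

$$e=-\tau u+\mathcal R(e,\tau).\tag{15}$$

Let $\mathcal R$ be holomorphic near $\{\|e\|_u\le16,\ |\tau|\le8\}$, vanish at the origin, and be $\frac14$-Lipschitz in each argument for this norm. Then (15) is a contraction, with a holomorphic solution $|e(\tau)|\le16u$. Cauchy's estimate gives $|c_j|\le16\cdot8^{-j}u\le4^{1-j}u$ for $j\ge2$. So $\mu$ is admissible.

*Parameters.* Let $\underline v\mathbf 1\le v\le v^0$ and $F(v)>0$. For a sufficiently large moderate $\mu$, the matrix $W:=(J+\mu\,\mathrm{Id})^{-1}$ is nonnegative, $\|W\|_\infty\le2/\mu$, and $16u\le v/2$. Equation (15) holds with

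$$\mathcal R=-W[F(v+e)-F(v)-Je].$$

The bracket acts entry-wise, with a moderate Lipschitz constant. By (12), $Wu\le(2P/\mu)u$. Hence one moderate power of two, $\mu_+$, is admissible at all such $v$. Let $\mu_-\le\mu_+$ be a moderate power of two not exceeding $\epsilon/\|v^0\|_\infty^2$.

Whenever step 2 is reached, some $F_n(v)$ exceeds $\epsilon/\|v^0\|_\infty$. For admissible $\mu$,

$$(J_{nn}+\mu)u_n=F_n(v)+\sum_{m\in\mathcal P}g_{nm}u_m.$$

Propagating this lower bound along paths gives $u\ge2\delta\mathbf 1$, for a fixed moderate $\delta$.

*Correctness.* Let $\tilde z(\tau)$ be the truncated series. By (5), $|\tilde z-v|\le v/2$ for $|\tau|\le2$, and

$$\tfrac23\tau u\le v-\tilde z(\tau)\le\tfrac43\tau u\qquad(0\le\tau\le1).$$

The residual of $\tilde z$ in (4) has a moderate bound on $|\tau|\le2$ and vanishes to order $D+1$. On $[0,1]$ it is thus at most a moderate multiple of $2^{-D}\tau$.

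Let $v^t$ and $\mu_t$ be the iterates and the chosen values of $\mu$. Put $x^t:=v^{t+1}+F(v^{t+1})/\mu_t$. A sufficiently large $D=\operatorname{poly}(L)$ ensures that $F(\tilde z(\tau))>0$ on $[0,1]$, and that

$$v^t-v^{t+1}\ge\delta\mathbf 1,\qquad\|x^t-v^t\|_\infty\le\delta/200.\tag{16}$$

In particular, $F(v^{t+1})>0$. By Lemma 1, every iterate lies strictly above all subsolutions. A returned vector is a subsolution for $p-\epsilon\mathbf 1$. This proves the output guarantees. A step with $\mu_t=\mu_-$ is the last one, because then $F(v^{t+1})\le\mu_-v^t$.

*Number of steps.* Call $t$ a *$\mu$-stall* if $\mu_t=\mu\le\mu_{t+1}$. At a stall, $\mu/2$ is not admissible at $v^{t+1}$. There are polynomially many values of $\mu$, and $\mu_t$ strictly decreases between stalls. It therefore suffices to bound the number of stalls for one fixed $\mu$.

By (16), the stall points $(y,x)=(v^{t+1},x^t)$ form a chain in reverse time. They solve

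$$\Phi(y,x):=F(y)+\mu(y-x)=0.$$

Cut each coordinate at the powers of $5/4$, and keep the most populated cell. This loses only a polynomial factor. On the remaining chain, $\Phi$ is $A$-regular with inputs $x$ and moderate $A$.

Apply Lemma 5 with $\eta=1/(60P)$. If the number of stalls exceeds a suitable $L^{O(\log(P+1))}$, the resulting subchain is longer than any prescribed polynomial in $L$. List it in time order as $(y^{(j)},x^{(j)})$, and put $r^{(j)}:=x^{(1)}-x^{(j)}$.

For $j\ge2$, the product of the entries of $r^{(j)}$ is increasing and moderate. Hence some $j\ge2$ has $r^{(j+1)}\le\frac{65}{64}r^{(j)}$. Fix this $j$, drop the superscript, and put $\sigma:=x-y=F(y)/\mu$. By (16), $r\ge(\delta/2)\mathbf 1$ and $y\ge x^{(j+1)}-(\delta/200)\mathbf 1$. Thus

$$0<\sigma\le r/32.$$

The choice of cell also gives $r\le x/4$.

Let $Z:=\Psi'(x)=\mu(J(y)+\mu\,\mathrm{Id})^{-1}$. Flatness gives $Z\ge0$, and $|\Psi'-Z|\le Z/(20P)$ on the polydisc about $x$ with radii $r$. Since $y^{(1)}<x^{(1)}$,

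$$\tfrac{19}{20}Zr\le\Psi(x+r)-\Psi(x)=y^{(1)}-y\le r+\sigma.$$

Therefore $Zr\le\frac65r$. The matrix $W:=(\mathrm{Id}-Z/2)^{-1}$ is then nonnegative, with $Wr\le\frac52r$. The vector $u$ for $\mu/2$ at $y$ is $u=WZ\sigma$, and

$$0<u\le\tfrac3{32}r\le y/8,\qquad WZu\le2W^2Z\sigma\le5Pu,$$

where the last inequality uses (12).

Equation (4) for $\mu/2$ at $y$ follows from $y+e=\Psi(x+\xi)$, where $\xi:=e/2-\tau\sigma$. This is (15) with

$$\mathcal R=W[\Psi(x+\xi)-y-Z\xi].$$

For $\|e\|_u\le16$ and $|\tau|\le8$, we have $|\xi|\le8u+8\sigma\le r$. The Lipschitz constants of $\mathcal R$ are at most $1/8$ in $e$ and $1/(20P)$ in $\tau$. So $\mu/2$ is admissible at $y$, which contradicts the stall. The number of steps is therefore $L^{O(\log(P+1))}$.

*Cost of a step.* The coefficients $c_j$ are computed by power-series division and linear solves, stopping once (5) fails. Let $\Theta$ be a common denominator of $p$, $1/v$, $F(v)$ and $(J+\mu\,\mathrm{Id})^{-1}$. Induction on $j$ shows that $\Theta^{5(2j-1)}c_j$ is integral. Since the iterates are rounded, each step takes polynomially many bit operations. ∎
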